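# Which Constraint Languages Amortize? Almost-Linear Algorithms and Matching Conditional Hardness for Sub-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bent, Katriel, and Van Hentenryck asked which problems admit amortized sub-optimality algorithms. This paper studies the question for satisfaction problems over a fixed finite constraint language, with a budget of $m^{1+o(1)}$ time on instances of size $m$. It first shows that every language of bounded width can be solved within this budget. It then proves two classifications. The first covers all languages and concerns all values of one variable. The second covers all languages that allow arbitrary variable domains and concerns all values of all variables. In each case, a decidable criterion yields either a deterministic almost-linear algorithm or a linear-time reduction from sparse linear systems over a finite field or from triangle detection.

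## 1 Introduction

A solver that has found one solution is often asked what would happen if a variable took another value. Bent, Katriel, and Van Hentenryck [6] formalized this as the sub-optimality approximation problem. They called an algorithm *amortized* if it handles all values of one variable for the price of one solve, and *strongly amortized* if it handles all variables for that price. They gave easy and hard examples, and their main open problem was to explain the difference.

The first difficulty is feasibility: no approximation ratio is possible without recognizing which assignments $x\leftarrow d$ extend to solutions. Régin's filtering algorithm [15] does this in linear time for one alldifferent constraint, given a solution. For Horn formulas, the task needs essentially quadratic time under the strong exponential time hypothesis [12]. Related classifications of languages concern frozen variables [13], the power of propagation [10], and compilation [7]. They do not separate linear from higher polynomial costs, which is what amortization requires.

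This paper makes three contributions, all for fixed finite languages over finite domains.

1. Every language of bounded width can be solved in deterministic time $m^{1+o(1)}$, including the construction of a solution. These are the languages solvable by local consistency [3]. To our knowledge, the best earlier general bounds were quadratic and came from singleton consistency [14].
2. For any language, the sub-optimality problem for one variable takes almost-linear time if certain derived languages have bounded width. Otherwise it is at least as hard as solving sparse linear systems modulo some prime.
3. For any language containing all unary relations, all feasible variable-value pairs can be found in almost-linear time if the language has bounded width and cannot define a certain chain of three implications. Otherwise the problem is at least as hard as sparse linear systems modulo 2 or triangle detection, even when a solution is given.

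The third algorithm also gives approximation schemes for bottleneck objectives. Additive objectives are not classified here.

Sections 2 and 3 give the definitions and some applications. Sections 4, 5, and 6 present the three algorithms. Section 7 proves the hardness results.

## 2 Amortized Sub-Optimality for Constraint Languages

A *language* $\Gamma$ is a finite set of relations over a finite set $D$. An instance applies these relations to variables, and its size $m$ counts variables and constraints. Hidden constants depend on $\Gamma$. The language is *conservative* if it contains all unary relations, that is, if variables may have arbitrary domains.

A relation is *definable* if it can be obtained from $\Gamma$ and equality by conjunction and existential quantification. A *polymorphism* is an operation on $D$ that preserves each relation of $\Gamma$ coordinatewise. It is *idempotent* if $f(a,\dots,a)=a$. A nonempty relation is definable exactly when all polymorphisms preserve it. Every language can be restricted to a subset of $D$, without affecting satisfiability, so that it becomes a *core*: a language whose unary polymorphisms are all bijective. See [5] for these facts. A conservative language is a core, and its polymorphisms always return one of their arguments.

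**Definition 1 (The Sub-Optimality Problems).** *Both problems receive an instance over $\Gamma$ and a solution $\sigma$. A pair $(x,d)$ is* feasible *if some solution assigns $d$ to $x$.*

- *$\mathrm{Sub}(\Gamma)$ also receives a variable $x$. For each $d\in D$, it returns a solution with $x=d$ or reports that none exists.*
- *$\mathrm{Filter}(\Gamma)$ returns all feasible pairs.*

Reading an instance takes linear time. Almost-linear algorithms for these problems are therefore amortized and strongly amortized respectively, up to a factor $m^{o(1)}$. Filter does not list the solutions, whose total size may be quadratic.

The two classifications use the following notions.

**Definition 2 (Derived Languages).** *For $a,d\in D$, the language $\Gamma_{a,d}$ over $D\times D$ contains the unary relation $\{(a,d)\}$ and, for every $R\in\Gamma$ and $s\in R$, the relation*
$$R_s=\{((s_1,r_1),\dots,(s_k,r_k)) : r\in R\}.$$

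**Definition 3 (Switches and Triangles).** *A* switch *is a pair $\alpha=(a,b)$ of distinct values, and $\bar\alpha=(b,a)$. For a switch $\beta=(a',b')$, write*

- *$\alpha\to\beta$ if $\{(a,a'),(a,b'),(b,b')\}$ is definable;*
- *$\alpha\equiv\beta$ if $\{(a,a'),(b,b')\}$ is definable.*

*The language* has a triangle *if $\alpha\to\beta\to\gamma\to\bar\alpha$ for some switches, not necessarily distinct.*

Think of $a$ as "off" and $b$ as "on", so that $\to$ is implication. Composing $\to$ with $\to$ or $\equiv$ gives $\to$, and $\alpha\to\beta$ implies $\bar\beta\to\bar\alpha$. Triangles can be recognized by enumerating the ternary polymorphisms. Bounded width is also decidable [5].

Let $\mathrm{Lin}_\ell$ be the problem of deciding a system of linear equations modulo $\ell$ with at most three variables per equation.

**Fact 1** ([3, 5, 9]). *(a) A language without bounded width pp-constructs $\mathrm{Lin}_\ell$ for some prime $\ell$. In particular, $\mathrm{Lin}_\ell$ reduces to its satisfiability problem in linear time.*

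*(b) A conservative language has bounded width exactly when, on every two-element set, some polymorphism acts as $\wedge$, $\vee$, or majority. On a set where none does, the relation $x+y+z=0 \pmod 2$ is definable.*

**Fact 2** ([11]). *The strongly connected components of a digraph with $O(m)$ vertices can be maintained explicitly under $O(m)$ arc insertions, deterministically, in total time $m^{1+o(1)}$.*

## 3 Applications

**Solution Repair** Theorem 2 repairs a solution in almost-linear time after one variable is reassigned, provided that the derived languages have bounded width. The original problem may be NP-hard. For graph coloring, exchanging two colors solves any derived instance whose first coordinates are consistent, which recovers an observation of [6].

**Complete Filtering** Theorem 3 removes all infeasible values from a whole instance. It applies, for example, to relations closed under minimum and maximum, such as $x\le y+c$, with arbitrary holes in the domains. There $\to$ preserves the direction of a switch, so no triangle exists. On Boolean variables, it applies to each of $x\Rightarrow y$, $x\ne y$, and $\neg x\vee\neg y$ separately. Any two of these together have a triangle.

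**Bottleneck Objectives** Let $\Gamma$ satisfy the hypotheses of Theorem 3, and minimize $\max_x w(x,\sigma(x))$ for integer costs in $[0,W]$. For each threshold $0,1,1+\epsilon,(1+\epsilon)^2,\dots$, delete the values that cost more and filter. The first threshold at which $(x,d)$ is feasible is within a factor $1+\epsilon$ of the optimum with $x=d$. For $0<\epsilon\le1$, all these optima are thus approximated in total time $m^{1+o(1)}\epsilon^{-1}\log(W+2)$.

## 4 Languages of Bounded Width

Throughout this section, $\Gamma$ is a core of bounded width.

**Prague Networks** A *network* is a finite graph whose points $z$ have nonempty domains $A_z$, each contained in a power of $D$, and whose edges carry binary relations between the domains. It is *arc consistent* if every value has a neighbor across each incident edge.

An instance becomes a network with one point per variable and one per constraint. The domain of a constraint consists of its tuples that agree on repeated variables. The edge to a variable $x$ relates each tuple $r$ to $r_x$.

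Paths may be empty or repeat edges. For a path $p$, let $R_p$ be the composition of its relations, $S+p$ the image of a set $S$ under $R_p$, and $-p$ the reversed path. We view binary relations as bipartite graphs. A relation or path *separates* two values if they lie in different components. A set $S$ is *tight* along $p$ if $S+p-p\subseteq S$, that is, if $S$ is the left side of a union of components. Under arc consistency, $S$ is tight along $p+q$ exactly when $S$ is tight along $p$ and $S+p$ is tight along $q$.

**Definition 4.** *An arc-consistent network is* Prague *if, for all closed paths $p,q$ at a point $z$ and all $S,S'\subseteq A_z$,*
$$S+p\subseteq S'\ \text{ and }\ S'+q\subseteq S\quad\Longrightarrow\quad S=S'\ \text{ and }\ S-p\subseteq S. \tag{P}$$

Suppose instead that the two inclusions hold for a path $p$ from $z$ to another point and a path $q$ back. Applying (P) to $p+q$ shows that $S$ is tight along $p$ and $S'=S+p$.

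Prague networks satisfy the weak Prague conditions of Barto and Kozik, whose theorem gives the following.

**Fact 3** ([4]). *A Prague network has a solution if its domains and relations are preserved by the idempotent polymorphisms of a core of bounded width.*

The next lemma is also essentially from [4].

**Lemma 1.** *Closing all domains and relations of a Prague network under the idempotent polymorphisms gives a Prague network.*

*Proof.* Arc consistency is preserved. We show that, under arc consistency, (P) is equivalent to the following two conditions. Both pass to the closure by applying polymorphisms to walks.

1. For closed paths $p,q$ at one point, some $R_{N(p+q)+p}$ is reflexive.
2. For a closed path $p=e+r$ with first edge $e$, some $R_{r+Np}$ contains $R_{-e}$.

Assume (P), and choose $N\ge1$ with $R_{Np}=R_{2Np}$. Any set $T=S+Np$ satisfies $T+Np=T$. Hence $T+p=T$ and $T-p\subseteq T$, so $T$ is a union of weak components of the digraph $R_p$. Consequently,
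$$\{a\}+Np \text{ is the weak component of } a \text{ in } R_p. \tag{1}$$
For $(a,b)\in R_e$, the set $\{b\}+r$ lies in that component, which gives condition 2. Apply (1) to $p+q$. By (P), each of its weak components $T$ satisfies $T+p=T$, which gives condition 1.

Conversely, let $S+p\subseteq S'$ and $S'+q\subseteq S$. Condition 1 gives $S\subseteq S'$, and symmetry gives equality. Write $p=e_1+\dots+e_n$, and put $S_0=S_n=S$ and $S_i=S_{i-1}+e_i$ for $0<i<n$. Condition 2, applied to the rotations of $p$, gives $S_i-e_i\subseteq S_{i-1}$. Thus $S-p\subseteq S$. □

**The Pruning Algorithm** The algorithm maintains shrinking domains $A_z$ and an *implication graph*. This graph has a vertex $(z,S)$ for every subset $S$ of the initial domain of $z$. It has an arc $(z,S)\to(z,S')$ when $S\subseteq S'$. For an edge $e$ from $z$ to $w$, it has an arc $(z,S)\to(w,S')$ when $(S\cap A_z)+e\subseteq S'$ in the current network. Two rules are applied until neither changes anything.

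1. Delete a value that has no neighbor across some incident edge.
2. If $(z,S)$ and $(z,S')$ are strongly connected, delete their symmetric difference from $A_z$.

**Proposition 1.** [Pruning] *The algorithm runs in time $m^{1+o(1)}$ and preserves all solutions. It ends with an empty domain or a Prague network.*

*Proof.* Each arc is an implication that holds in every solution, so both rules are sound.

There are $O(m)$ vertices and possible arcs, and deleting values only adds arcs. Each point loses a value $O(1)$ times, so Rule 1 and the discovery of arcs take linear time. Maintain the components by Fact 2. When two merge, relabel the smaller one and compare each relabeled vertex with the $O(1)$ vertices at its point. This finds all applications of Rule 2 in time $O(m\log m)$.

Suppose that no domain is empty at the end and that the premise of (P) holds. All sets along the two paths are strongly connected, so Rule 2 gives $S=S'$. For a constraint $c$ on $x$, the vertex $(x,T)$ is always strongly connected to $(c,\{r\in A_c:r_x\in T\})$. By Rule 2, the set at each constraint on $p$ is therefore the preimage of the sets at the adjacent variables on $p$. Hence $S-p\subseteq S$. □

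Lemma 1 and Fact 3 now decide satisfiability. A solution can be read from a topological order of the components, as for 2-SAT [2]. The Ramsey argument below follows an idea from Brady's work on "vague solutions"; see [8] for background.

**Proposition 2.** [Rounding] *If pruning leaves no empty domain, a solution can be found in linear additional time.*

*Proof.* A *profile* on a nonempty set $A$ is an injective, inclusion-monotone map $h:2^A\to\{1,\dots,N\}$. Define an instance $U_N$ whose variables are all profiles on subsets of $D$, each with its set $A$ as domain. For every $R\in\Gamma$, nonempty $R'\subseteq R$, and profile $h$ on $R'$, impose $R'$ on the profiles
$$S\mapsto h(\{r\in R':r_i\in S\})$$
of its projections. If two positions give the same profile, injectivity makes them equal in every tuple of $R'$.

Profile values never decrease along an edge or an inclusion. They stay equal along an edge only for a tight set, and along an inclusion only for equal sets. So $U_N$ is Prague. By Lemma 1 and Fact 3, some assignment $\phi_N$ satisfies the original relation $R$ in each constraint.

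The *type* of a profile consists of $A$ and the induced order on $2^A$. Let $k=2^{|D|}$ and $K=\max_{R\in\Gamma}2^{|R|}$. Color each $k$-subset of $\{1,\dots,N\}$ by recording, for every type, the value of $\phi_N$ on the profile of that type that uses an initial segment of the subset. For large $N$, Ramsey's theorem gives a homogeneous set of size $K+k$. On profiles using only its first $K$ elements, $\phi_N$ is a function $\phi$ of the type alone. This finite table depends only on $\Gamma$ and is built into the algorithm.

Number the components of the final implication graph topologically. This gives each point a profile, and the profile of a variable is induced by that of each of its constraints as above. Assign to each variable the value of $\phi$ on its type. To check a constraint, move the numbers in its profile, in order, into those $K$ elements. The result is a constraint of $U_N$ with the same types, so it is satisfied. □

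Passing to the core gives the first theorem.

**Theorem 1.** [Bounded Width] *For every language of bounded width, a deterministic algorithm finds a solution, or reports that none exists, in time $m^{1+o(1)}$.*

## 5 All Values of One Variable

**Proposition 3.** [Derivation] *Finding a solution with $x=d$, given a solution $\sigma$ with $\sigma(x)=a$, is equivalent under linear-time reductions to solving instances over $\Gamma_{a,d}$.*

*Proof.* Replace each constraint $R$ by $R_s$, where $s$ is the tuple that $\sigma$ gives it, and impose $\{(a,d)\}$ on $x$. The second coordinates of the solutions are exactly the desired assignments.

Conversely, the constraints of an instance over $\Gamma_{a,d}$ prescribe the first coordinate of each constrained variable. Reject if the prescriptions conflict. Otherwise they give a solution $\sigma$ of the underlying instance over $\Gamma$. If no variable carries $\{(a,d)\}$, return $(\sigma,\sigma)$. If some do, merge them into one variable $x$ and ask for a solution with $x=d$. □

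Together with Theorem 1, this gives the amortized algorithm.

**Theorem 2.** [Amortized Sub-Optimality] *If all $\Gamma_{a,d}$ have bounded width, then $\mathrm{Sub}(\Gamma)$ is solvable in deterministic time $m^{1+o(1)}$.*

## 6 All Values of All Variables

Throughout this section, $\Gamma$ is conservative, has bounded width, and has no triangle. We add to it all definable relations that are binary or have at most its maximum arity. This does not affect the assumptions.

An instance is *reduced* if its network is Prague and its relations are definable. Pruning followed by closure either refutes an instance or reduces it without changing its solutions. The closure does not enlarge the domains of variables.

**The Filtering Algorithm** Build the implication graph of a reduced instance on the subsets of its current domains. A *class* is a strongly connected component consisting of proper nonempty sets. It has at most one set at each point, and these sets are tight along its arcs. Let $\mathrm{var}(K)$ be the variables of a class $K$. Its *boundary* consists of the other variables that share a constraint with $\mathrm{var}(K)$.

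In every class $L$ that has variables, choose a root variable. Using a spanning tree of $L$, compute for each $y\in\mathrm{var}(L)$ the relation $T_{L,y}$ of a path from the root to $y$ inside $L$. This takes linear time in total.

The *local instance* $I_K$ contains:

- all constraints that involve $\mathrm{var}(K)$, with each variable of $K$ restricted to its set in $K$;
- for each class $L$ that has a variable on the boundary of $K$, a fresh copy of the root of $L$, joined by $T_{L,y}$ to every such variable $y$.

Every solution $\tau$ of $I_K$ therefore satisfies, for boundary variables $y,y'$,
$$\tau(y)\in S\iff\tau(y')\in S'\quad\text{whenever $(y,S)$ and $(y',S')$ lie in one class.} \tag{2}$$

The algorithm filters a set $X$ of variables, initially all of them.

```
filter(I, X)
1  reduce I; if it is refuted, return the empty set;
2  for each class K such that var(K) meets X
3      do F[K] ← filter(I_K, X ∩ var(K));
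4  return the pairs (x,d), with x in X and d in A_x, that belong to
   F[K] for every class K containing some (x,S) with d in S;
```

The difficulty is to show that these local tests suffice. We first remove the switches that conflict with themselves, and then analyze instances without them.

**Exclusive Switches** A switch $\alpha$ is *exclusive* if $\alpha\to\bar\alpha$. This property is preserved by $\equiv$. Moreover,
$$\text{no switch $\beta$ satisfies $\beta\to\alpha$ for an exclusive $\alpha$,} \tag{3}$$
since otherwise $\beta\to\alpha\to\bar\alpha\to\bar\beta$ would be a triangle.

**Lemma 2.** *Let $C,C'$ be definable binary relations with the same left projection, and let $(a,b)$ be an exclusive switch in that projection.*

*(a) If $C$ does not separate $a$ and $b$, then every neighbor of $b$ is a neighbor of $a$.*

*Otherwise, let $(U,U')$ and $(V,V')$ be the components of $a$ and $b$. Then:*

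*(b) All switches in $U\times V$ and $U'\times V'$ are exclusive.*

*(c) There are no $u\in U$ and $v_1,v_2\in V$ such that $C'$ separates $v_1,v_2$ but not $u,v_1$.*

*(d) $C'$ separates all pairs in $U\times V$ or none.*

*Proof.* (a) Suppose that $a$ and $b$ share a neighbor $s$. A neighbor $t$ of $b$ but not of $a$ would give $(s,t)\to(a,b)$, contrary to (3). Now let $a,b$ have distance $2k$. Apply this observation to the composition $CC^{-1}C\cdots$ with $k$ factors. It puts $b$ or a neighbor of $b$ within distance $k$ of $a$. Hence $2k\le k+1$, so $k=1$.

(b) Completing each component to a complete bipartite graph gives a definable relation, namely a long composition of the same form. Its restrictions make all these switches equivalent to $(a,b)$.

(c) Let $\theta,\theta'$ be the definable equivalences "same component" for $C,C'$. On $y\in\{v_1,v_2\}$ and $z\in\{u,v_1\}$, the formula
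$$\exists w\in\{u,v_1,v_2\}:\ \theta'(y,w)\wedge\theta(w,z)$$
would give $(v_1,v_2)\to(u,v_1)$. This contradicts (b) and (3).

(d) Change one coordinate at a time. If $C'$ separates $(u,v')$ but not $(u,v)$, then (c) fails. If it separates $(u',v)$ but not $(u,v)$, then (c) fails with $C$ and $C'$ exchanged, for the values $u',u,v$. □

For a switch $(a,b)$ in $A_y$, let $\Pi(a,b)$ be the set of paths that lead from $y$ to a variable and separate $a$ from $b$. The next proposition is related to the rectangularity properties of conservative constraints [9].

**Proposition 4.** [Retraction] *Let $(a,b)$ be an exclusive switch in the domain of a variable $y$ of a reduced instance. Let $Z$ be the set of endpoints of $\Pi(a,b)$. There are disjoint nonempty sets $U_z,V_z\subseteq A_z$ for $z\in Z$, with $a\in U_y$ and $b\in V_y$, such that:*

*(a) $U_y$ and $V_y$ are tight along each path of $\Pi(a,b)$, with images $U_z$ and $V_z$. All switches in $U_z\times V_z$ are exclusive.*

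*(b) For suitable $u_z\in U_z$, the map $g$ that sends each $V_z$ to $u_z$ and fixes all other values maps every constraint into itself. Its image is a reduced instance.*

*Proof.* (a) Let $U_y,V_y$ be the blocks of $a,b$ in the equivalence generated by the components of all paths in $\Pi(a,b)$. By Lemma 2(b,d), each pair in $U_y\times V_y$ is exclusive and is separated by exactly these paths. So the two sets are disjoint, and they are tight by construction. By (P), their images at $z$ do not depend on the path. Lemma 2(b) completes (a).

(b) Let $p\in\Pi(a,b)$ end at $z$, and let $e$ lead from $z$ through one constraint to a variable. We claim that if $e$ separates a pair $(a',b')\in U_z\times V_z$, then $p+e\in\Pi(a,b)$. Part (a), applied to $(a',b')$, gives a set $V'$ that contains $b'$, omits $a'$, and is tight along both $e$ and $-p$. Then $V'-p$ is tight along $p+e$, meets $V_y$, and omits an element of $U_y$. This proves the claim.

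Call two variables $z,z'\in Z$ of a constraint $R$ *tied* if all $r\in R$ satisfy
$$r_z\in U_z\iff r_{z'}\in U_{z'}\qquad\text{and}\qquad r_z\in V_z\iff r_{z'}\in V_{z'}.$$
This partitions the $Z$-variables of $R$ into groups. By the claim, the projection of $R$ onto $z$ and a variable outside its group separates no pair in $U_z\times V_z$.

Form a network on $Z$ with domains $U_z$. For each constraint and group $J$, include a copy of the constraint, joined only to $J$ and restricted to the tuples whose $J$-entries lie in the sets $U_z$. These sets are tight along its paths, so it inherits (P). Fact 3 gives values $u_z\in U_z$ with $u_J\in R|_J$ for every constraint and group.

It suffices to replace one group at a time. Let $r\in R$ have its $J$-entries in the sets $V_z$, and obtain $w$ by replacing them with $u_J$. Suppose that $w\notin R$, and project onto a minimal set $P$ with $w_P\notin R|_P$. This set contains some $z\in J$ and some $i\notin J$. By Lemma 2(a), it contains a third variable. By minimality, for each $l\in P$ there is a tuple of $R|_P$ that differs from $w_P$ only at $l$. Call its entry there $s_l$.

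Restrict each $j\in P\cap J$ to $\{u_j,r_j\}$, restrict $i$ to $\{s_i,r_i\}$, and fix the rest of $P$ as in $r$. The tied variables change together. The resulting relation on $(z,i)$ contains $(u_z,s_i)$ and $(r_z,r_i)$, but not $(u_z,r_i)$. By (3), it also omits $(r_z,s_i)$. Hence $(s_i,r_i)\equiv(u_z,r_z)$, and $(s_i,r_i)$ is exclusive.

Suppose that $P\cap J$ contains some $l\ne z$. Then $s_l\in U_l$. Allowing $s_l$ at $l$ adds $(u_z,r_i)$ to the relation but, because of the tie, does not add $(r_z,s_i)$. So $(u_z,r_z)\to(s_i,r_i)$, contrary to (3).

Otherwise $P\cap J=\{z\}$. Take a third variable $l\in P$. The switches at $z,i,l$ are equivalent and exclusive. Write their values as 0 and 1, with 1 for the entries of $r$, and fix the rest of $P$ as in $r$. The relation on $(z,i,l)$ contains $111,001,010$ and omits $011,101,110$.

- If it contains $000$, imposing $z=i$ through the equivalence defines an implication from $z$ to $l$.
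- If it does not, fixing $z=0$ makes the switch at $l$ equivalent to the reverse of the switch at $i$. Since the latter switch is exclusive, we obtain an implication from $i$ to $l$.

Both cases contradict (3), so $w\in R$.

Finally, the image of $g$ is the restriction of the instance to the fixed values. It is definable and arc consistent. If $S+p\subseteq S'$ in the image, then
$$g^{-1}(S)+p\subseteq g^{-1}(S') \tag{4}$$
in the original instance. The image therefore inherits (P). □

**Plain Instances** A reduced instance is *plain* if no variable domain contains an exclusive switch. Values $s\in A_y$ and $t\in A_{y'}$ are *linked* if they lie in one component of $R_p$ for every path $p$ from $y$ to $y'$. The next lemma uses the absorption method of Barto and Kozik [3, 4].

**Lemma 3.** *In a plain instance, let $d\in A_x$ with $|A_x|\ge2$. Among the pairs $(z,\{d\}+p)$ with $\{d\}+p\ne A_z$, choose a terminal strongly connected family under propagation along edges. Let $B_z$ be its set at $z$, or $A_z$ if it has none. Restricting to the sets $B_z$ gives a strictly smaller plain instance. It contains every solution with $x=d$, and linked values that survive remain linked.*

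We call this operation *narrowing from* $(x,d)$.

*Proof.* By (P), the family has at most one set at each point. For an edge $e$ from $z$ to $w$, the set $B_z+e$ is $B_w$ or $A_w$. The restriction is therefore arc consistent. It is also definable and strictly smaller, and it contains every solution with $x=d$.

We next construct a polymorphism $\nu$ such that, on every domain, $\nu$ returns $a$ whenever all arguments but one equal $a$. Consider two values $0,1$ in a variable domain. By Fact 1(b), up to exchanging them, some polymorphism acts on them as majority or as $\wedge$. In the second case, since $(0,1)$ is not exclusive, some polymorphism satisfies $f(0,0,1)=f(0,1,0)=1$. Then $f(y\wedge z,y,z)$ acts as $\vee$, and we again obtain a majority. The composition $\nu_1(\nu_2(\cdots),\dots,\nu_2(\cdots))$ on disjoint arguments has the desired property on every pair where either factor does. Composing over all pairs gives $\nu$.

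Each $B_z$ is *absorbing*: $\nu$ returns a value in $B_z$ whenever at most one argument lies outside it. Indeed, this holds for $\{d\}$ and is preserved along edges.

Let $E,E'$ be the relations of a closed path at $z$ before and after the restriction. We claim that if $a,b\in B_z$ lie in one weak component of $E$, then $a$ reaches $b$ in $E'$. By arc consistency, $a$ reaches a vertex $a'$ on an $E'$-cycle, and $b$ is reached from a vertex $b'$ on an $E'$-cycle. By (1), for a suitable $N$, we have $(a',b')\in E^N$ while both vertices have loops in $E'^N$. Apply $\nu$ to these walks, changing one argument from $a'$ to $b'$ at a time. Absorption keeps the resulting walk inside the sets $B$. This proves the claim.

Suppose that the premise of (P) holds after the restriction. By the claim, $S=T\cap B_z$, where $T$ is a union of weak components of the original $R_{p+q}$. The original (P) gives $T-p\subseteq T$ and $T-q\subseteq T$. In the restriction, this yields $S-p\subseteq S$ and $S'\subseteq S-q\subseteq S$. Symmetry gives $S=S'$. Finally, the claim for the path $p-p$ shows that linked values remain linked. □

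Let $Q_{yy'}$ be the projection of the solution set onto two variables $y,y'$.

**Proposition 5.** [Plain Instances] *In a plain instance, (a) every value of every variable is feasible, and (b) linked values of distinct variables $y,y'$ lie in one component of $Q_{yy'}$.*

*Proof.* Both parts use induction on the total domain size.

(a) Consider $(x,d)$. If $|A_x|=1$, use Fact 3. Otherwise narrow from $(x,d)$. If $d\in B_x$, use induction. Suppose instead that $d\notin B_x=\{d\}+p$, where $p$ is closed. The set $B_x+p$ is $B_x$ or $A_x$. In the first case (P) would give $d\in B_x-p\subseteq B_x$, so the second case holds. Hence some $a\in B_x$ has $(a,d),(d,a)\in R_p$. By induction $a$ is feasible, so $(a,a)\in R_p$. But $(d,d)\notin R_p$. Thus $(a,d)$ is exclusive, a contradiction.(b) Let $s,t$ be linked. If $|A_y|=1$, use (a). Otherwise narrow from $(y,s)$. By (a), $s$ survives. If $t$ also survives, use induction.

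If $t\notin B_{y'}$, then $B_y=A_y$. Otherwise $B_y$ would be tight along a path with image $B_{y'}$, and this path would separate $s$ from $t$. By (a), choose $(s',t)\in Q_{yy'}$. By (a) for the narrowed instance, choose $(s',t')\in Q_{yy'}$ with $t'\in B_{y'}$. Every path relation contains $Q_{yy'}$, so $s,t'$ are linked. Both survive, so they are connected in $Q_{yy'}$. Hence so are $s,t$. □

The absence of triangles now lets a local solution be adjusted to match a global one.

**Proposition 6.** [Gluing] *Let $Y$ be a set of variables of a plain instance, and let $M\subseteq D\times\prod_{y\in Y}A_y$ be definable. Assume that every solution $\sigma$ has $(e,\sigma_Y)\in M$ for some $e$. If some $(d,\tau)\in M$ has pairwise linked entries in $\tau$, then some solution $\sigma$ has $(d,\sigma_Y)\in M$.*

*Proof.* We first arrange that $(\tau_y,\tau_{y'})\in Q_{yy'}$ for all pairs. For $Q=Q_{yy'}$, put $Q^{(j)}=Q(Q^{-1}Q)^j$. By Proposition 5(b), $\tau$ satisfies these relations for large $j$. Impose them all on $M$, and lower the exponents to zero, one unit and one pair at a time. No tuple $(e,\sigma_Y)$ is lost.

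Suppose that some step from $Q^{(j+1)}$ to $Q^{(j)}$ removes all remaining tuples with first entry $d$. Let $M'$ be the relation before this step, and let one such tuple have entries $s,t$ at $y,y'$. There are $u,v$ with
$$(s,v)\in Q^{(j)},\qquad (u,v),(u,t)\in Q,\qquad (s,t)\notin Q^{(j)}.$$
So $\beta=(u,s)$ and $\gamma=(v,t)$ are switches with $\beta\to\bar\gamma$.

A solution with values $u,v$ gives a tuple of $M'$ whose first entry $e$ differs from $d$. Put $\alpha=(e,d)$, and restrict the three coordinates of $M'$ to the values of $\alpha,\beta,\gamma$. Then $d$ forces both $s$ and $t$, since the other three combinations lie in $Q^{(j)}$. Thus $\alpha$ implies or is equivalent to each of $\beta,\gamma$. Two implications give the triangle $\alpha\to\beta\to\bar\gamma\to\bar\alpha$. An equivalence makes $\beta$ or $\gamma$ exclusive, although the instance is plain. So no such step exists.

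We finish by induction on the total domain size. If all domains in $Y$ are singletons, any solution will do. Otherwise narrow from some $(y,\tau_y)$ with $|A_y|\ge2$. Each entry of $\tau$ occurs in a solution with $y=\tau_y$, so it survives. The entries remain linked. Restrict $M$ to the new domains and apply induction. □

**Theorem 3.** [Strongly Amortized Sub-Optimality] *If $\Gamma$ is conservative, has bounded width, and has no triangle, then $\mathrm{Filter}(\Gamma)$ is solvable in deterministic time $m^{1+o(1)}$, even if no solution is given.*

*Proof.* A variable belongs to at most $2^{|D|}$ classes, so the local instances have total size $O(m)$. Each recursive call strictly shrinks the domains of its variables in $X$, so the depth is at most $|D|$. Proposition 1 gives the time bound.

We prove correctness by induction on the depth. Let $I$ be the reduced instance. If $A_x=\{d\}$, the pair $(x,d)$ is accepted, and it is feasible by Fact 3. If $(x,S)\in K$ and $d\in S$, every solution with $x=d$ lies in all sets of $K$ and yields a solution of $I_K$. So all feasible pairs are accepted.

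Conversely, let $(x,d)$ be accepted. Apply retractions from Proposition 4 as long as one fixes the value $d$ at $x$. Let $g$ be their composition and $I_1$ its image. If $I_1$ is plain, Proposition 5(a) shows that $(x,d)$ is feasible.

Otherwise every retraction of $I_1$ has $d\in V_x$. By Proposition 4(a), each variable whose domain in $I_1$ contains an exclusive switch is then an endpoint of $\Pi(a,d)$ for some exclusive $(a,d)$ at $x$.

These path families are nested. Indeed, suppose that $p$ separates $a,d$ but not $a',d$, while $p'$ separates $a',d$ but not $a,d$. This contradicts Lemma 2(c) with $u=a$, $v_1=d$, and $v_2=a'$.

Take the largest family and its sets $V_z$. By (4), the vertices $(z,g^{-1}(V_z))$ lie in one class $K$ of $I$, whose set at $x$ contains $d$. No variable on the boundary $Y$ of $K$ has an exclusive switch in its domain in $I_1$.

Continue retracting $I_1$, now without protecting $d$, until a plain instance $I_2$ remains. These retractions fix all values at $Y$. Let $M$ consist of the tuples $(\rho(x),\rho_Y)$ such that $\rho$ satisfies the constraints of $I$ that involve $\mathrm{var}(K)$ and $\rho_Y$ lies in the domains of $I_2$. Every solution of $I_2$ gives a tuple of $M$.

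Since $(x,d)$ was accepted, $I_K$ has a solution $\tau$ with $\tau(x)=d$. Applying $g$ shows that $(d,g(\tau)_Y)\in M$. Moreover, the entries of $g(\tau)_Y$ are linked in $I_2$. To see this, take a path of $I_2$ between two boundary variables whose relation has several components. By (4), the two sides of any component pull back to one class of $I$. By (2), $\tau$ lies in both preimages or in neither.

Proposition 6 now gives a solution $\sigma$ of $I_2$ and an assignment $\rho$ as above with $\rho(x)=d$ and $\rho_Y=\sigma_Y$. Use $\rho$ on $\mathrm{var}(K)$ and $\sigma$ elsewhere. This solves $I$ with $x=d$. □

## 7 Hardness/Easiness of Amortization

This section shows that the conditions of Theorems 2 and 3 are necessary under two hypotheses. The first is that $\mathrm{Lin}_\ell$ has no $m^{1+o(1)}$-time algorithm for any prime $\ell$. The second is that triangles in graphs with $m$ edges cannot be detected in that time [1]. The reductions themselves are unconditional.

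**Theorem 4.** [One Variable] *Let $\Gamma$ be any finite language. If all $\Gamma_{a,d}$ have bounded width, $\mathrm{Sub}(\Gamma)$ is solvable in time $m^{1+o(1)}$. Otherwise $\mathrm{Lin}_\ell$ reduces to it in linear time for some prime $\ell$.*

*Proof.* The first statement is Theorem 2. For the second, apply Fact 1(a) to a derived language without bounded width, and then Proposition 3. □

**Theorem 5.** [All Variables] *Let $\Gamma$ be a finite conservative language.*

1. *If $\Gamma$ has bounded width and no triangle, $\mathrm{Filter}(\Gamma)$ is solvable in time $m^{1+o(1)}$.*
2. *If $\Gamma$ has a triangle, triangle detection reduces to $\mathrm{Filter}(\Gamma)$ in linear time.*
3. *If $\Gamma$ does not have bounded width, $\mathrm{Lin}_2$ reduces to $\mathrm{Filter}(\Gamma)$ in linear time.*

*Proof.* Part 1 is Theorem 3. For the other parts, note that definable constraints can be replaced by their definitions in linear time, and a given solution extends to the auxiliary variables by table lookup.

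Part 2 adapts a folklore construction for 2-CNF formulas. Let $\alpha\to\beta\to\gamma\to\bar\alpha$. For each vertex $v$ of a simple graph, create variables $x_v,y_v,z_v$ on the switches $\alpha,\beta,\gamma$. For both orientations $(u,v)$ of each edge, impose
$$x_u\Rightarrow y_v,\qquad y_u\Rightarrow z_v,\qquad z_u\Rightarrow\neg x_v.$$
Turning everything off is a solution. Turning $x_u$ on forces $y_v$ at the ends of walks of length one from $u$, and $z_v$ at the ends of walks of length two. With everything else off, this is a solution unless a walk of length three returns to $u$. So $x_u$ can be on exactly when $u$ lies in no triangle.

For part 3, Fact 1(b) provides the relation $x+y+z=0$. Introduce one new variable $t$, replace each right-hand side 1 by $t$, and express the resulting equations with this relation and auxiliary variables. The zero assignment is a solution, and $(t,1)$ is feasible exactly when the original system is solvable. □

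## 8 Conclusion

Under the two hypotheses of Section 7, this paper determined which finite constraint languages have almost-linear sub-optimality algorithms for one variable, and which conservative languages have them for all variables. In particular, a conservative language of bounded width can always be solved in almost-linear time, and it can be completely filtered at that price exactly when it has no triangle.

Three questions remain open. Theorem 5 does not cover languages that restrict the available domains. The constant-factor question of [6] is not settled for additive objectives. Finally, the algorithms rely on a complex data structure and on large language-dependent constants, and it would be valuable to obtain practical propagators from them.
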